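# Free Measurements from the Differentially Private Noisy Top-K and Sparse Vector Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy Top-K ranks $k$ out of $n$ queries under $\epsilon$-differential privacy by adding Laplace noise of scale $b=2k/\epsilon$. Ding, Wang, Zhang and Kifer proved that its noisy gaps can be published at no further cost. We prove that new measurements of the selected queries are also free, with the same $\epsilon$ and exactly the same distribution of rankings. On every database, each gap between selected queries can be released with an error that is exactly $\mathrm{Lap}(b)$ and independent of the ranking. This is minimax optimal as $n\to\infty$, including the constant, whereas the earlier gaps have worst-case squared error $\Omega(b^2\log^2n)$. When the leading queries are well separated, their values can be released as accurately as if the whole budget had gone to the $\ell_\infty$ mechanism. For large $k$ this is optimal, and it divides the variance of the original free gaps by 24. We also obtain free measurements for Sparse Vector.

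## 1 Introduction

Many differentially private algorithms first select important queries and then measure them. The budget is normally divided between these steps, so accuracy in one is paid for in the other.

Ding, Wang, Zhang and Kifer [1] showed that selection already supplies some numerical information. Their main theorem states that Noisy Top-K, with $\mathrm{Lap}(2k/\epsilon)$ noise, stays $\epsilon$-differentially private when it publishes the gaps between the $k+1$ largest noisy answers. These gaps have two limitations. They contain the noise that decided the ranking, so they can be badly biased. They also do not determine the query values, for which the application in [1] reserves half of the budget.

We show that selection and measurement can share one budget. Selection exhausts its budget only when the winners move in one direction and their competitors move in the other. Our measurements are designed to be insensitive to that movement.

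Our contributions, all under pure differential privacy, are the following.

- We strengthen the theorem of [1]. Its entire output can be accompanied by $k$ fresh measurements (Theorem 1). The same holds for Sparse Vector (Theorem 5).
- We give a template for attaching measurements to Noisy Top-K (Lemma 1). It yields unbiased gaps with mean squared error (MSE) $8k^2/\epsilon^2$ on every database (Theorem 2).
- We construct a mechanism that comes arbitrarily close to this worst-case guarantee and, in the limit of well-separated queries, measures each value with MSE $(k+1)(k+2)/(3\epsilon^2)$ (Theorems 3 and 4). Composing Noisy Top-K with the $\ell_\infty$ mechanism at that accuracy would be charged $2\epsilon$.
- We prove that both guarantees are asymptotically optimal among free extensions of Noisy Top-K (Theorems 6 and 7).

Sections 2 and 3 cover prior work and notation, and Section 4 states the template. Sections 5 and 6 give the mechanisms, and Section 7 gives the lower bounds. Section 8 proves the template and Section 9 concludes. One error calculation is left to the Appendix.

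## 2 Related Work

Free gaps were first found for Sparse Vector by Wang et al. [3], and then for Noisy Top-K in [1]. The journal version [2] is the closest work to ours. It halves the nominal gap variance by selecting with exponential noise. It also gives hybrid mechanisms that estimate values for free when fewer than $k$ queries pass a public threshold. All of these estimates reuse the selection noise.

Publishing the noisy maximum itself costs additional privacy [4]. Appending fresh $\mathrm{Lap}(2k/\epsilon)$ measurements, as in [5], is not free either: for general queries of sensitivity 1, Equation (6) below shows that the total cost tends to $3\epsilon/2$. Cohen and Lyu [6] release the top noisy scores under approximate differential privacy. Liu and Talwar [7] release a winning score under pure differential privacy, using a different selection procedure. Our mechanisms leave the selection unchanged.

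We use several known ideas. Our noise distributions are of the $K$-norm type introduced by Hardt and Talwar [8]. The $\ell_\infty$ mechanism and its sampler are due to Steinke and Ullman [9]. Lemma 1 iterates the memorylessness argument that identifies permute-and-flip with Noisy Max [10]. Using a more accurate branch on stable inputs is in the spirit of propose-test-release [11]. Centering counts at half the database size is also known; see Lebeda [12].

## 3 Notation and Background

There are $n>k\ge1$ queries. Each has sensitivity 1, meaning that it changes by at most 1 between adjacent databases.

| Symbol | Meaning |
|---|---|
| $q\in\mathbb R^n$ | true query answers |
| $b$ | $2k/\epsilon$ |
| $\mathrm{Lap}(b)$, $\mathrm{Exp}(b)$ | Laplace and exponential laws with scale $b$ |
| $\lVert u\rVert$, $\bar u$ | $\ell_\infty$ norm and average of a vector |
| $t^+$, $\mathbf 1$, $e_i$ | $\max(t,0)$, all-ones vector, unit vector |

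Noisy Top-K adds independent $\mathrm{Lap}(b)$ noise to each $q_l$, obtaining $\tilde q_l$. Let $j_1,j_2,\dots$ list the indices in decreasing noisy order. The output is the *ranking* $j=(j_1,\dots,j_k)$. Noisy-Top-K-with-Gap [1] also outputs $g_i=\tilde q_{j_i}-\tilde q_{j_{i+1}}$ for $i\le k$. Noise is continuous throughout, so ties have probability zero.

We call $q$ *$\Delta$-separated* if consecutive values among its $k+1$ largest entries differ by at least $\Delta$.

### 3.1 Formal Privacy

A mechanism $M$ is $\epsilon$-differentially private ($\epsilon$-DP) if replacing a database by an adjacent one changes the probability of every event by a factor of at most $e^\epsilon$.

**Definition 1.** A *free extension* of Noisy Top-K is a mechanism on $\mathbb R^n$ that is $\epsilon$-DP for the adjacency $\|q-q'\|\le1$, and whose output includes a ranking with exactly the law of Noisy Top-K.

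Our extensions satisfy the stronger condition
$$\mathbb P(M(q)\in S)\le e^{\epsilon\|q-q'\|}\,\mathbb P(M(q')\in S)\qquad\text{for all }q,q',S.\tag{1}$$

A positive function is *$c$-log-Lipschitz* if its logarithm is $c$-Lipschitz for $\|\cdot\|$. Sums and convergent integrals preserve this property.

## 4 Attaching Measurements to a Selection

A Laplace variable is the difference of two independent exponentials. The following template keeps the two apart. Its parameter is a *measurement rule*, that is, a probability density $\kappa(\cdot\mid x,m)$ on $\mathbb R^k$ for each $x,m\in\mathbb R^k$.

> **Algorithm 1: Noisy Top-K with measurements**
>
> 1. Draw independent $E_l,E'_l\sim\mathrm{Exp}(b)$ and set $\tilde q_l=q_l+E_l-E'_l$ for $l\le n$.
> 2. Find $j_1,\dots,j_{k+1}$.
> 3. For $i\le k$, set $x_i=q_{j_i}-E'_{j_i}$ and $m_i=\tilde q_{j_{i+1}}$.
> 4. Draw $y\sim\kappa(\cdot\mid x,m)$.
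> 5. Return $j$ and the estimates $v_i=y_i+E'_{j_i}$ for $i\le k$.

The estimation error is $v_i-q_{j_i}=y_i-x_i$. For any $(x,m)$, write
$$a_i=\frac{m_i-x_i}{2},\qquad \alpha=\frac1k\sum_{i=1}^k a_i^+ .$$
During an execution $m_i<x_i+E_{j_i}$, so $0\le\alpha\le E_{\max}/2$, where $E_{\max}=\max_l E_l$.

**Lemma 1.** *If $(x,m)\mapsto e^{-\epsilon\alpha}\kappa(y\mid x,m)$ is $\epsilon$-log-Lipschitz for every $y$, then Algorithm 1 satisfies (1).*

The proof is in Section 8. The factor $e^{-\epsilon\alpha}$ accounts for the selection. We call $e^{-\epsilon\alpha}\kappa$ the *weighted density*.

**Example 1.** For $k=1$, take $y=x+\alpha+\mathrm{Lap}(1/\epsilon)$. The function
$$\alpha+|y-x-\alpha|=\max\{y-x,\ \max(x,m)-y\}$$
is 1-Lipschitz in $(x,m)$, so Lemma 1 applies. Thus Noisy Max can measure its winner with full-budget Laplace noise for free. The only distortion is $\alpha$, which is zero with high probability when the winner has a clear lead.

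## 5 Improving Noisy Max

We give three mechanisms. The first keeps the whole output of [1]. The other two replace its gaps by better measurements of the selected queries.

### 5.1 Noisy Top-K with Gaps and Sums

**Theorem 1.** *Noisy-Top-K-with-Gap satisfies (1) even if it additionally outputs*
$$z_i=q_{j_i}+\tilde q_{j_{k+1}}+\xi_i\qquad(i\le k),$$
*where the $\xi_i$ are fresh independent $\mathrm{Lap}(b)$ variables.*

*Proof.* Fix $j$ and condition on the noise of the queries outside $j$. Their largest noisy value $\mu$ is a 1-Lipschitz function of $q$. The gaps are equivalent to the numbers $h_i=\tilde q_{j_i}-\mu$. On the set $h_1>\dots>h_k>0$, the density of the output $(j,h,z)$ is
$$(2b)^{-2k}\exp\Big(-\frac1b\sum_{i=1}^k\big(|h_i-q_{j_i}+\mu|+|z_i-q_{j_i}-\mu|\big)\Big).$$
Suppose that passing to $q'$ changes $q_{j_i}$ by $d$ and $\mu$ by $t$. The $i$th summand changes by at most
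$$|d-t|+|d+t|=2\max(|d|,|t|)\le2\|q-q'\|.$$
The logarithm of the density therefore changes by at most $\epsilon\|q-q'\|$. Averaging over the conditioned noise proves (1). ∎

Each difference $z_i-z_l$ estimates $q_{j_i}-q_{j_l}$ with a centered error that is independent of everything released in [1]. The original gaps have no such guarantee.

**Example 2.** Let $k\ge2$, $q_1=b\ln n$ and $q_2=\dots=q_n=0$. With probability bounded away from zero as $n\to\infty$, we have $\tilde q_1-b\ln n\in[b,2b]$ and $\max_{l>1}\tilde q_l-b\ln n\in[0,b]$. Then $g_1\le2b$, although the true gap is $b\ln n$. So $g_1$ has MSE $\Omega(b^2\log^2n)$. The same holds with the exponential noise of [2].

### 5.2 Noisy Top-K with Unbiased Gaps

Draw independent $\tau\sim\mathrm{Exp}(b/k)$ and $F_1,\dots,F_k\sim\mathrm{Exp}(b)$, and put
$$U_i=\frac{\tau+\bar F}{2}-F_i .$$
The *simplex rule* is $y=x+\alpha\mathbf 1+U$.

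**Lemma 2.** *The density of $U$ is proportional to $e^{-\epsilon N(u)}$, where $N(u)=\max(u_1,\dots,u_k,-\bar u)$.*

*Proof.* Let $w=\tau\mathbf 1-F$ and $w_*=\max(0,w_1,\dots,w_k)$. The density of $w$ is proportional to
$$\int_{w_*}^\infty e^{-k\tau/b}\,e^{-\sum_i(\tau-w_i)/b}\,d\tau\ \propto\ e^{-\epsilon(w_*-\bar w/2)}.$$
The invertible linear map $w\mapsto w-(\bar w/2)\mathbf 1$ takes $w$ to $U$. Since $\bar U=\bar w/2$, we have $w_*-\bar w/2=N(U)$. ∎

**Theorem 2.** *Algorithm 1 with the simplex rule satisfies (1). For every $q$ and all distinct $i,l\le k$, the error $(v_i-v_l)-(q_{j_i}-q_{j_l})$ is independent of the ranking and has law $\mathrm{Lap}(b)$. Its MSE is $2b^2$.*

*Proof.* Since $x_i+2a_i^+=\max(x_i,m_i)$,
$$\alpha+N(y-x-\alpha\mathbf 1)=\max\Big\{\max_i(y_i-x_i),\ \frac1k\sum_i\max(x_i,m_i)-\bar y\Big\}.\tag{2}$$
The right side is 1-Lipschitz in $(x,m)$, so Lemmas 1 and 2 give (1). The gap error is $U_i-U_l=F_l-F_i$. ∎

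### 5.3 Noisy Top-K with Full-Budget Values

The $\ell_\infty$ mechanism [9] measures $k$ fixed queries at cost $\epsilon$ by adding $\sigma V$. Here $\sigma$ is a Gamma variable with shape $k+1$ and rate $\epsilon$, and $V$ is independent and uniform on $[-1,1]^k$. The coordinates of $\sigma V$ are uncorrelated, with variance $(k+1)(k+2)/(3\epsilon^2)$.

Our next rule uses this noise when the ranking is secure. Otherwise it moves toward a slightly widened simplex rule. All draws below are independent.

> **Algorithm 2: The cube rule**, with parameter $\gamma\in(0,1/2]$
>
> 1. Draw $r=\frac b2\ln\frac{4n}{\gamma}+\mathrm{Exp}(b/\gamma)$ and set $A_i=(a_i+r)^+$.
> 2. Draw $\sigma$ and $V$ as above, and set $\rho=\sigma+\bar A$.
> 3. Set $p=e^{-\epsilon(\bar A-\alpha)}\,\sigma^{-k}\prod_i(\rho-A_i)^+$.
> 4. With probability $p$, return $y_i=x_i+A_i+(\rho-A_i)V_i$ for $i\le k$ (*first branch*).
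> 5. Otherwise return $y=x+\alpha\mathbf 1+U/(1-\gamma)$ (*second branch*).

The numbers $\rho-A_i$ have average $\sigma$. If one is negative, then $p=0$. Otherwise the AM–GM inequality applies. In both cases
$$p\le e^{-\epsilon(\bar A-\alpha)}\le1,\tag{3}$$
so the rule is well defined. It takes $O(k)$ arithmetic operations and random draws. Let $R(a)=\mathbb E_{r,\sigma}\,p$ be the probability of the first branch.

**Lemma 3.** *The contribution of the first branch to the weighted density is $\epsilon$-log-Lipschitz in $(x,m)$. Moreover:*

1. *$R$ is $2\epsilon$-log-Lipschitz in $(x,m)$, and $R<1$.*
2. *If some $a_i>0$, then $p\le e^{-2r/b}\le\gamma/(4n)$.*
3. *Within the region where all $a_i>0$, adding a constant to every $a_i$ does not change $R$.*
4. *Within the region where all $a_i\le0$, the function $1-R$ is $(\gamma/b)$-log-Lipschitz in $(x,m)$.*

*Proof.* Given $r$, the weighted joint density of $(\rho,y)$ in the first branch is
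$$e^{-\epsilon\alpha}\cdot\frac{\epsilon^{k+1}\sigma^ke^{-\epsilon\sigma}}{k!}\cdot\frac{p}{\prod_i2(\rho-A_i)}=\frac{\epsilon^{k+1}}{2^kk!}\,e^{-\epsilon\rho}.\tag{4}$$
Its support is the set where $x_i+2A_i-\rho\le y_i\le x_i+\rho$ for all $i$. As $x_i+2A_i=\max(x_i,m_i+2r)$, integrating out $\rho$ gives
$$\frac{\epsilon^k}{2^kk!}\exp\Big(-\epsilon\max_i\max\{|y_i-x_i|,\ m_i+2r-y_i\}\Big).$$
This is $\epsilon$-log-Lipschitz in $(x,m)$, and so is its average over $r$. Integrating over $y$ shows that $e^{-\epsilon\alpha}R$ is $\epsilon$-log-Lipschitz. Since $\alpha$ is 1-Lipschitz, $R$ is $2\epsilon$-log-Lipschitz.

If some $a_i>0$, then $\bar A-\alpha\ge r/k$, and (3) gives item 2. If all $a_i>0$, then $\bar A-\alpha=r$ and $\rho-A_i=\sigma+\bar a-a_i$, which gives item 3.

If all $a_i\le0$, then $\alpha=0$. By (4), $R(a)=\mathbb E\,G(a+r\mathbf 1)$, where
$$G(u)=\frac{\epsilon^{k+1}}{k!}\int_0^\infty e^{-\epsilon\rho}\prod_i(\rho-u_i^+)^+\,d\rho .$$
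The function $G$ is nonincreasing in each coordinate and is at most 1. It is less than 1 if some $u_i>0$. Since $r$ is unbounded, $R<1$ in this region, and item 2 gives $R<1$ elsewhere.

Finally, let $a,a'$ lie in this region with $\|a-a'\|\le\delta$. The density of $r+\delta$ is at most $e^{\gamma\delta/b}$ times that of $r$. Hence
$$1-R(a')\le\mathbb E\big[1-G(a+(r+\delta)\mathbf 1)\big]\le e^{\gamma\delta/b}\,(1-R(a)).$$
Item 4 follows because $a$ is 1-Lipschitz in $(x,m)$. ∎

**Theorem 3.** *For every $\gamma\in(0,1/2]$, Algorithm 1 with the cube rule satisfies (1).*

*Proof.* By Lemmas 1 and 3, it suffices to treat the second branch. Up to a constant factor, its weighted density is
$$\exp\big(-(1-\gamma)\epsilon\,[\alpha+N(y-x-\alpha\mathbf 1)]\big)\cdot e^{\Psi},\qquad \Psi=\ln(1-R)-\gamma\epsilon\alpha .$$
By (2), we need only show that $\Psi$ is $\gamma\epsilon$-Lipschitz.

Lemma 3(1) shows that $\Psi$ is locally Lipschitz. It therefore suffices to prove $\|\nabla\Psi\|_1\le\gamma\epsilon$ almost everywhere. Take a point where $R$ is differentiable and no $a_i$ is zero. Let $\partial$ be the derivative along any direction in $\{-1,1\}^{2k}$. We must show that $\partial\Psi\le\gamma\epsilon$. Note that $\partial a_i\in\{-1,0,1\}$.

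- Suppose all $a_i<0$. Then $\alpha$ vanishes nearby, and Lemma 3(4) gives $\partial\Psi\le\gamma/b\le\gamma\epsilon$.
- Suppose all $a_i>0$ and all $\partial a_i=-1$. Then $\partial R=0$ by Lemma 3(3), so $\partial\Psi=\gamma\epsilon$.
- In the remaining case, some $a_i>0$ and $-\partial\alpha\le1-1/k$. Lemma 3(2) gives $R\le\gamma/(4k)\le1/2$. By Lemma 3(1),
$$\partial\Psi\le\frac{2\epsilon R}{1-R}+\gamma\epsilon\Big(1-\frac1k\Big)\le\gamma\epsilon .\qquad∎$$

**Theorem 4.** *Algorithm 1 with the cube rule has the following accuracy.*

1. *For every $q$ and all distinct $i,l\le k$, the estimate $v_i-v_l$ of $q_{j_i}-q_{j_l}$ has MSE at most $(2+31\gamma)b^2$.*
2. *Let $\beta\in(0,1)$, and let $q$ be $\Delta$-separated with*
$$\Delta\ge\max\Big\{4b\ln\frac{4n}{\beta},\ \ 2b\ln\frac{4n}{\gamma}+\frac{4b}{\gamma}\ln\frac2\beta\Big\}.\tag{5}$$
*With probability at least $1-\beta$, the ranking is correct and $(v_i-q_{j_i})_{i\le k}=\sigma V$.*
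3. *As $\Delta\to\infty$, uniformly over $\Delta$-separated $q$, the MSE of each value tends to $(k+1)(k+2)/(3\epsilon^2)$. The MSE of each gap tends to twice this number.*

The proof is in the Appendix.

### 5.4 Utilizing the Measurements

**Gaps.** The following table compares the MSE of gaps between selected queries. Every row has privacy cost $\epsilon$ and selection noise of scale $b$. The middle column gives the leading term when $\Delta\to\infty$ and then $k\to\infty$.

| Mechanism | Separated queries | Worst case |
|---|---|---|
| Laplace gaps [1] | $4b^2$ | $\Omega(b^2\log^2n)$ |
| Exponential gaps [2] | $2b^2$ | $\Omega(b^2\log^2n)$ |
| Simplex rule | $2b^2$ | $2b^2$ |
| Cube rule | $b^2/6$ | at most $(2+31\gamma)b^2$ |

**Values.** The procedure of [1] spends $\epsilon/2$ on selection and $\epsilon/2$ on Laplace measurements, and then combines these with the gaps. In the same limit, its variance formula [1, Corollary 1] gives $\frac{32}5k^2/\epsilon^2$ per value, or $\frac{16}3k^2/\epsilon^2$ with exponential selection noise. The cube rule gives $\frac13k^2/\epsilon^2$, and its selection noise has half the scale.

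**Counting and monotonic queries.** The factor-two saving of [1] carries over. For counting queries under addition or removal of a record, the vector $q-\frac{|D|}2\mathbf 1$ has sensitivity $1/2$. By (1), running any of our mechanisms on this vector costs $\epsilon/2$. Rankings and gaps are unaffected, and the value estimates refer to the centered counts.

More generally, suppose all queries move in the same direction between adjacent databases. Then $q'-q$ is within $1/2$ of a multiple of $\mathbf 1$. The joint law of the ranking and the gap estimates is invariant under common shifts, so releasing them costs $\epsilon/2$.

## 6 Improving Sparse Vector

Adaptive-Sparse-Vector-with-Gap [1, Algorithm 2] perturbs a threshold by $\eta\sim\mathrm{Lap}(1/\epsilon_0)$. Each positive answer $i$ is produced by one noise variable of law $\mathrm{Lap}(2/c_i)$. It is reported with its noisy gap and its charge $c_i$, which takes one of two values. On every run, $\epsilon_0+\sum_ic_i\le\epsilon$.

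We use the alignment proved in [1, Lemma 4]. When the input changes from $q$ to an adjacent $q'$, the entire output is preserved by adding 1 to $\eta$ and adding $1+q_i-q'_i$ to the variable that produced each positive answer.

**Theorem 5.** *This mechanism remains $\epsilon$-DP if each positive answer also includes $q_i+\eta+\xi_i$, where $\xi_i\sim\mathrm{Lap}(2/c_i)$ is fresh.*

*Proof.* Put $d_i=q_i-q'_i\in[-1,1]$. Extend the alignment by adding $d_i-1$ to $\xi_i$, which preserves the new output. For each of the countably many patterns of answers and charges, the alignment is a translation of the noise vector. It changes the logarithm of the noise density by at most
$$\epsilon_0+\sum_i\frac{c_i}2\big(|d_i+1|+|d_i-1|\big)=\epsilon_0+\sum_ic_i\le\epsilon .$$
Changing variables and summing over patterns proves the claim. ∎

The noisy gap contains $-\eta$, and the new measurement contains $+\eta$. Averaging the two removes the threshold noise exactly.

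## 7 Lower Bounds

The bounds below apply to all free extensions, with no assumption that estimates are linear or unbiased. The first matches Theorem 2.

**Theorem 6.** *Fix $\epsilon$, $k\ge2$ and distinct $i,l\le k$. For each $n$, take a free extension that outputs an estimate $\hat g$. Then*
$$\liminf_{n\to\infty}\ \sup_q\ \mathbb E\big(\hat g-(q_{j_i}-q_{j_l})\big)^2\ \ge\ 2b^2 .$$

*Proof.* Fix $h\in(0,1]$ and a positive integer $Q$. Put $\Gamma=\{0,h,\dots,Qh\}$ and $W=Qh+2$. All $o(1)$ terms refer to $n\to\infty$ and are uniform over the inputs, rankings and events considered.

*Selection probabilities.* Fix a ranking $j$ and values in $\Gamma$ for the queries outside $j$. Let $\mu$ be their largest noisy value. Let $P(w)$ be the probability of $j$ when $(q_{j_1},\dots,q_{j_k})=w\in[0,W]^k$.

For a given $\mu\ge W$, the probability of $j$ is $e^{\sum_t(w_t-\mu)/b}/(2^kk!)$. The event $\mu<W$ has probability at most $(1-e^{-W/b}/2)^{n-k}$. On the other hand, Noisy Top-K satisfies (1), so comparison with the zero input gives $P(w)\ge e^{-\epsilon W}n^{-k}$. Therefore
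$$P(w)=(1+o(1))\,C\,e^{\sum_tw_t/b},\tag{6}$$
where $C$ does not depend on $w$.

*The remaining budget.* Let $K_w$ be the law of $\hat g$ conditional on $j$. For $w\in\Gamma^k$, form another input by raising the queries in $j$ by 1 and lowering all others by 1. On this input, $j$ has probability $P(w+2\cdot\mathbf 1)$. Call the corresponding conditional law $K^*$.

The new input is adjacent to those given by $w$ and by $w+he_t$, for every $t\le k$. Since $2k/b=\epsilon$, privacy and (6) imply
$$K^*\le(1+o(1))K_w,\qquad K^*\le(1+o(1))\,e^{h/b}K_{w+he_t}.$$
Apply the first inequality to the complement of a set $S$ and the second to $S$. This gives
$$K_w(S)\le e^{h/b}K_{w+he_t}(S)+o(1).\tag{7}$$

*A prior.* Draw the entries of $q$ independently from $\Gamma$, giving $u$ probability proportional to $e^{-u/b}$. Condition on $j$ and the unselected values. By (6), the law of $w$ is within $o(1)$ of uniform on $\Gamma^k$ in total variation.

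Let $\nu$ be the overall law of the error $\hat g-(w_i-w_l)$. Average (7), applied to $S+w_i-w_l$, first with $t=i$ and then with $t=l$. Discarding the points with $w_t=Qh$ gives, for both signs,
$$\nu(S)\le e^{h/b}\,\nu(S\pm h)+\theta,\qquad\theta=\frac1{Q+1}+o(1).$$

Let $T(L)=\nu([L,\infty))+\nu((-\infty,-L))$. Then $T(0)=1$ and $T(L)\le e^{h/b}T(L+h)+2\theta$. By induction, $T(th)\ge e^{-th/b}-2t\theta$ for every integer $t\ge0$. For each $t_0$, the MSE under the prior is thus at least
$$\sum_{t=1}^{t_0}(2t-1)h^2\big(e^{-th/b}-2t\theta\big).$$
Let $n\to\infty$, then $Q\to\infty$, then $t_0\to\infty$, and finally $h\to0$. The limit is $\int_0^\infty2ue^{-u/b}\,du=2b^2$. ∎

The second bound matches the value error in Theorem 4(3) as $k\to\infty$ with $\epsilon$ fixed. Its proof is a transport form of the volume arguments used in [8].

**Theorem 7.** *Let $k\ge\epsilon$. For every $\Delta$ and every free extension that outputs estimates $v_1,\dots,v_k$,*
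$$\sup_{q\ \Delta\text{-separated}}\ \frac1k\sum_{i=1}^k\mathbb E(v_i-q_{j_i})^2\ \ge\ \Big(1-\frac\epsilon k\Big)^3\frac{k^2}{3\epsilon^2}.$$

*Proof.* Fix $W,\theta>0$ and put $s=k/\epsilon$. For $w\in[-1,W+1]^k$, define an input by $q_i=c_i+\lfloor w_i+1/2\rfloor$ for $i\le k$ and $q_i=0$ for $i>k$. Choose $c_1>\dots>c_k>0$ so widely spaced that each such input is $\Delta$-separated and gives the ranking $(1,\dots,k)$ with probability at least $1-\theta$.

There are finitely many such inputs, and $\|w-w'\|\le1$ implies adjacency. Hence $z=v-c$ has densities $f_w$, with respect to a common measure, such that $f_w(z)\le e^\epsilon f_{w'}(z)$ for all $z$ whenever $\|w-w'\|\le1$.

For $L>0$, define
$$\phi_z(w)_i=w_i+\max\{-1,\ \min\{1,(w_i-z_i)/L\}\}.$$
This map is injective and moves each coordinate by at most 1. Almost everywhere its Jacobian is $(1+1/L)^B$, where $B=\#\{i:|w_i-z_i|<L\}$.

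Draw $w$ uniformly from $[0,W]^k$. Using $f_w(z)\le e^\epsilon f_{\phi_z(w)}(z)$ and changing variables for each $z$, we obtain
$$\mathbb E\,(1+1/L)^B\le e^\epsilon(1+2/W)^k .$$
Jensen's inequality and $\ln(1+1/L)\ge1/(L+1/2)$ give
$$\mathbb EB/k\le(L+1/2)(1/s+2/W).$$
Apply this with $L+1/2$ in place of $L$ to allow for rounding. Accounting also for an incorrect ranking, we get
$$\frac1k\sum_i\mathbb P\big(|v_i-q_{j_i}|<L\big)\le(L+1)\Big(\frac1s+\frac2W\Big)+\theta .$$
Integrate the complementary probability against $2L\,dL$ on $[0,s-1]$, and let $W\to\infty$ and $\theta\to0$. The resulting lower bound is
$$\int_0^{s-1}2L\Big(1-\frac{L+1}s\Big)dL=\frac{(s-1)^3}{3s}.\qquad∎$$

## 8 Proof of Lemma 1

Fix a ranking $j$ and a measurable set $S\subseteq\mathbb R^k$. Condition on all the $E'_l$, and on the $E_l$ for $l$ outside $j$. The law of these variables does not depend on $q$. Define
$$x_i=q_{j_i}-E'_{j_i},\qquad m_k=\max_{l\notin j}\tilde q_l,\qquad m_{i-1}=x_i+E_{j_i}\quad(2\le i\le k).$$
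The algorithm returns $j$ exactly when $x_i+E_{j_i}>m_i$ for every $i$. In that case $x$ and $m$ agree with the vectors in Line 3. Put
$$H(x,m)=\int\kappa(y\mid x,m)\,\mathbb 1\{(y_i+E'_{j_i})_{i\le k}\in S\}\,dy .$$

For $E,O\sim\mathrm{Exp}(b)$, real numbers $u,t$ and bounded measurable $f$, memorylessness gives
$$\mathbb E\big[\mathbb 1\{u+E>t\}f(u+E)\big]=e^{-(t-u)^+/b}\ \mathbb E f(\max(u,t)+O).$$
Apply this identity successively to $E_{j_k},\dots,E_{j_1}$. The conditional probability of returning $j$ together with $v\in S$ becomes
$$\mathbb E_O\Big[e^{-\sum_i(m_i^*-x_i)^+/b}\,H(x,m^*)\Big]=\mathbb E_O\big[e^{-\epsilon\alpha(x,m^*)}H(x,m^*)\big].\tag{8}$$
Here the $O_i$ are independent $\mathrm{Exp}(b)$ variables, and
$$m^*_k=m_k,\qquad m^*_{i-1}=\max(x_i,m^*_i)+O_i .$$

For fixed $O$, the map $q\mapsto(x,m^*)$ is 1-Lipschitz, because it is built from translations and maxima. By hypothesis, replacing $q$ with $q'$ changes the integrand in (8) by a factor of at most $e^{\epsilon\|q-q'\|}$. Averaging over $O$ and the conditioned variables, and then summing over $j$, proves (1). ∎

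## 9 Conclusions and Future Work

Noisy Top-K can measure the queries it selects without extra budget and without changing its selection. We determined the best worst-case error for free gaps as $n\to\infty$, and the best error for free values on well-separated inputs as $k\to\infty$. A single mechanism approaches both limits.

Our lower bounds concern general queries of sensitivity 1, and it would be useful to have sharp versions for counting queries. We also leave open the optimal value error at intermediate separations, the optimal free measurements for Sparse Vector, and implementation in finite precision.

## Appendix: Proof of Theorem 4

**Item 1.** We divide the executions into four classes.

In the second branch, the conditional MSE of a gap is $2b^2/(1-\gamma)^2\le(2+12\gamma)b^2$.

If $A=0$, then $\alpha=0$, $p=1$ and $y-x=\sigma V$. This event is independent of $(\sigma,V)$. Since $\mathbb E\sigma^2\le\frac32b^2$, the conditional MSE is $\frac23\mathbb E\sigma^2\le b^2$. These two disjoint classes together contribute at most $(2+12\gamma)b^2$.

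The other two classes use the first branch with $A\ne0$. There $\|y-x\|\le\rho$, so the squared gap error is at most $4\rho^2$.

Suppose first that all $a_i\le0$. By (4), given $a$ and $r$, the subprobability density of $\rho$ in the first branch is at most the density of $\sigma$. For $A\ne0$ it vanishes unless $0<r+\max_ia_i<\rho$. For fixed $\rho$, this condition has probability at most $\gamma\rho/b$, because the density of $r$ is at most $\gamma/b$. The contribution is therefore at most
$$\frac{4\gamma}b\,\mathbb E\sigma^3=\frac{4\gamma(k+1)(k+2)(k+3)}{b\,\epsilon^3}\le12\gamma b^2 .$$

Suppose instead that some $a_i>0$. We use Lemma 3(2), together with $\rho\le\sigma+r+E_{\max}/2$, $\mathbb EE_{\max}^2\le2nb^2$ and $n\ge2$. The contribution is at most
$$12\,\mathbb E\Big[e^{-2r/b}\Big(\sigma^2+\frac{E_{\max}^2}4+r^2\Big)\Big]\le12\Big[\frac\gamma{4n}\cdot\frac{(3+n)b^2}2+\frac\gamma b\int_0^\infty r^2e^{-2r/b}\,dr\Big]\le7\gamma b^2 .$$
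The total is at most $(2+31\gamma)b^2$.

**Item 2.** Let $\mathcal G$ be the event that $r$ and all the $E_l,E'_l$ are less than $\Delta/4$. Then
$$\mathbb P(\mathcal G^c)\le2ne^{-\Delta/(4b)}+\mathbb P(r\ge\Delta/4),$$
which is at most $\beta$ under (5). On $\mathcal G$, the ranking is correct and $m_i-x_i\le-\Delta/2$ for every $i$. Hence $a_i+r<0$ for every $i$, so $A=0$ and $y-x=\sigma V$.

**Item 3.** On every execution,
$$\|y-x\|\le\sigma+r+E_{\max}/2+2\|U\|.$$
The right side is square integrable and does not depend on $q$. Also $y-x=\sigma V$ on $\mathcal G$, and $\mathbb P(\mathcal G^c)\to0$ as $\Delta\to\infty$. Thus $y-x\to\sigma V$ in $L^2$, uniformly over $\Delta$-separated inputs. The stated limits are the second moments of $\sigma V_i$ and $\sigma(V_i-V_l)$. ∎
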